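# The Price of a Uniform Margin in Neural Lyapunov Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lyapunov function verified on a learned model also certifies the true system when the model error is below $\beta/M$, where $\beta$ is its rate of decrease and $M$ bounds its gradient. This paper determines how small the best such ratio can be. We consider 1-Lipschitz systems on the unit ball of $\mathbb R^n$, $n\ge2$, that remain practically stable under all disturbances of size $\eta$, with decrease required outside a fixed small ball. A ratio of order $\eta^{n+1}$ is always attainable, and for some systems no Lyapunov function does better. Regularity can improve the exponent by at most an additive constant: for $n\ge13$, polynomial systems with bounded coefficients and degree depending only on $n$ can force a ratio of at most $\eta^{n-12}$. Consequently the certificate of Zhou, Quartz, De Sterck and Liu, run with Lipschitz bound 2, needs $\Theta(\eta^{-n(n+1)})$ samples in the worst case, whatever networks are used. A pointwise version of the certificate needs only $O(\eta^{-n})$.

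## 1 Introduction

Stability proofs for learned dynamics must leave room for the error of the model. Zhou, Quartz, De Sterck and Liu [1] do this with two constants. They fit a network $\phi$ to samples of an unknown vector field $f$, and verify that a second network $V$ satisfies $\nabla V\cdot\phi<-\beta$ away from the origin and $|\nabla V|\le M$. If the samples guarantee $|f-\phi|<\beta/M$, then $V$ decreases along $f$. Their theory shows that a sufficiently accurate model admits such a certificate, but does not say how accurate it must be.

Suppose the system tolerates every disturbance of size $\eta$. One would hope that a model error of order $\eta$ can then be certified, at least with a well-trained $V$. The loss in [1] includes a gradient penalty in order to keep $M$ small.

We show that no training method can achieve this. The certifiable error can be as small as $\eta^{n+1}$, and this is the exact worst case. The obstruction is a very long transient that no admissible disturbance can turn into a cycle. For Lipschitz systems we build it from features of width $\eta$. Polynomial systems of fixed degree have no such features, yet they can produce almost the same effect by measuring and correcting the fine digits of their own state.

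**Related work.** Converse theorems provide smooth Lyapunov functions for robustly stable systems [2, 3]. Quantitative versions encode a given decay rate or gain [4, 5], whereas we assume no rate. Neural approximation of Lyapunov functions is studied in [1, 6], and margins based on Lipschitz constants also appear in safe learning [7]. Known negative results concern the existence or degree of polynomial Lyapunov functions [8, 9, 10], or the undecidability of stability with no prescribed margin [11, 12]. Our lower bounds apply to all $C^1$ functions. We know of no earlier sharp bound on $\beta/M$ in terms of the robustness margin alone.

Several ingredients are borrowed. The value function in our converse theorem is of the kind that links Lipschitz Lyapunov functions to strong chain recurrence [13, 14]. The Lipschitz example inserts a reflected Gray code into a flow box, in the manner of Wilson's plugs [15]. The polynomial example uses phase-locked loops, the vernier principle, and Branicky's method of iterating a map with two registers [16]. Polynomial equations can simulate Turing machines robustly on unbounded domains [17], and noise limits the memory of bounded systems [18]. Our example must nearly exhaust that memory, at fixed degree, while converging from every initial state.

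**Contributions.**

- We prove a converse Lyapunov theorem with $\beta/M\ge(\eta/81)^{n+1}$ for 1-Lipschitz systems with robustness margin $\eta$.
- We show that the exponent $n+1$ is optimal for every $n\ge2$.
- For $n\ge13$, we show that the exponent is at least $n-12$ within a bounded family of polynomial systems of fixed degree.
- We deduce the worst-case sample complexity of the certificate in [1], and show that a pointwise test avoids the loss.

## 2 Preliminaries

Let $|\cdot|$ be the Euclidean norm and $B_r$ the closed ball of radius $r$ about $0\in\mathbb R^n$. Fix $\varepsilon\in(0,1)$ and put
$$\mathcal D=B_1,\qquad \Omega=\{x:\varepsilon\le|x|\le1\}.$$
We consider
$$\dot x=f(x)+d(t),\tag{1}$$
where $d$ is a measurable disturbance. A solution is *nominal* if $d=0$, and an *$\eta$-solution* if $|d|\le\eta$. The field $f$ may be a closed loop or a plant without inputs.

**Model assumptions**

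**Assumption 1 (Normalization).** The map $f:\mathcal D\to\mathbb R^n$ is 1-Lipschitz and $f(0)=0$.

We extend $f$ by $f(x)=f(x/|x|)$ for $|x|>1$, which preserves the Lipschitz constant.

**Definition 1 (Robustness Margin).** For $0<\eta\le1$, the class $\mathcal F_n(\eta)$ consists of the fields satisfying Assumption 1 for which:

- every nominal solution from $\mathcal D$ tends to $0$;
- every $\eta$-solution from $\mathcal D$ stays in $\mathcal D$ and lies in $B_{\varepsilon/2}$ from some time on.

**Definition 2 (Certifiable Margin).** The certifiable margin of $f$ is
$$\nu(f)=\sup\Big\{\min_{\Omega}(-\nabla V\cdot f)\ :\ V\in C^1(\mathcal D),\ |\nabla V|\le1\Big\}.$$

This is the best ratio $\beta/M$ over all candidate functions. Every trajectory gives an upper bound on it.

**Lemma 1 (Slow Solutions).** If a nominal solution stays in $\Omega$ during $[0,T]$, then $\nu(f)\le|x(T)-x(0)|/T$.

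Indeed, if $|\nabla V|\le1$ and $\nabla V\cdot f\le-\beta$ on $\Omega$, then $\beta T\le V(x(0))-V(x(T))\le|x(T)-x(0)|$.

## 3 Certify Learned Dynamics from Samples

We recall the test in [1, Section 3.2]. The field is sampled on a finite subset of $\mathcal D$, and each point of $\mathcal D$ is within $\delta$ of a sample. The learner knows a Lipschitz bound $K_f$. We take $K_f=2$; any constant greater than 1 gives the same orders. The model $\phi$ is $K_\phi$-Lipschitz and has error at most $\alpha$ on the samples. Hence
$$|f-\phi|\le E:=K_f\delta+\alpha+K_\phi\delta\quad\text{on }\mathcal D.$$

Let $V\in C^1(\mathcal D)$ satisfy $V(0)=0$ and $V>0$ on $\Omega$. The pair $(\phi,V)$ passes the **uniform test** if, for some $\beta,M>0$,
$$\nabla V\cdot\phi<-\beta\ \text{ on }\Omega,\qquad |\nabla V|\le M\ \text{ on }\mathcal D,\qquad E<\beta/M.\tag{2}$$
It passes the **pointwise test** if
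$$\nabla V\cdot\phi+E\,|\nabla V|<0\ \text{ on }\Omega.\tag{3}$$
Condition (2) is the one used in [1], and (3) is the usual robust Lyapunov inequality. Each implies $\nabla V\cdot f<0$ on $\Omega$.

## 4 Theoretical Guarantees and Lower Bounds

We state the results here and prove them in the appendix. The constants $c_n,C_n,\varepsilon_n$ are positive and depend only on $n$.

### 4.1 Existence of Lyapunov functions with a uniform margin

**Theorem 1 (Quantitative Converse).** For every $f\in\mathcal F_n(\eta)$ there is a smooth $V$ with $V(0)=0$, $V>0$ on $\Omega$, $|\nabla V|\le1$ on $\mathcal D$, and
$$\nabla V\cdot f+\tfrac\eta2|\nabla V|\le-(\eta/81)^{n+1}\quad\text{on }\Omega.$$
In particular, $\nu(f)\ge(\eta/81)^{n+1}$. Moreover, every nominal solution from $\mathcal D$ spends time at most $(81/\eta)^n$ in $\Omega$.

The idea is that a longer transient must nearly revisit a point, and a small disturbance then makes it periodic.

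### 4.2 Optimality of the exponent

**Theorem 2 (Lipschitz Systems).** Let $n\ge2$ and $\varepsilon\le\varepsilon_n$. For every sufficiently small $\eta$ there is $f\in\mathcal F_n(\eta)$ with a nominal solution that stays in $\Omega$ for a time $T\ge c_n\eta^{-n}$ and satisfies $|x(T)-x(0)|\le C_n\eta$. Consequently
$$\nu(f)\le (C_n/c_n)\,\eta^{n+1}.$$

**Theorem 3 (Polynomial Systems).** Let $n\ge13$ and $\varepsilon\le\varepsilon_n$. There is a degree $d_n$ such that, for every sufficiently small $\eta$, the class $\mathcal F_n(\eta)$ contains a polynomial field $f$ with the following properties. Its degree is at most $d_n$, its coefficients lie in $[-1,1]$, and one of its nominal solutions stays in $\Omega$ for time at least $2\eta^{-(n-12)}$. Consequently
$$\nu(f)\le\eta^{n-12}.$$

The fields in Theorem 3 are bounded in every $C^s$ norm, and on every bounded complex neighborhood of $\mathcal D$, uniformly in $\eta$. Smoothness or analyticity assumptions can therefore lower the exponent in Theorem 1 by at most 13.

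**Remark 1.** In both theorems the linearization at the origin is Hurwitz, and $x\cdot f(x)\le-c_n|x|^2$ on $B_{2\varepsilon}$ and on $\partial\mathcal D$. Thus a quadratic certificate covers the excluded ball, as [1] requires.

### 4.3 Sample complexity of certification

**Corollary 1.** Fix $n\ge2$ and $\varepsilon\le\varepsilon_n$, and let $\eta$ be sufficiently small.

(a) For every $f\in\mathcal F_n(\eta)$, one-hidden-layer $\tanh$ networks can pass the uniform test with $O(\eta^{-n(n+1)})$ samples, and the pointwise test with $O(\eta^{-n})$ samples.

(b) For the field of Theorem 2, any pair $(\phi,V)$ passing the uniform test requires at least $c_n\eta^{-n(n+1)}$ samples, however they are placed.

(c) For $n\ge13$ and the field of Theorem 3, the uniform test requires at least $\eta^{-n(n-12)}$ samples.

In the plane, the uniform test can thus need order $\eta^{-6}$ samples where order $\eta^{-2}$ suffice for the pointwise test.

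## 5 Examples

This section describes the two mechanisms behind the lower bounds. The appendix places each inside a stable system on $\mathcal D$.

### 5.1 A robust odometer

Let $N$ be odd. For $i=0,\dots,N-1$, call $[i,i+1]$ the $i$th *cell* and $[i+\frac14,i+\frac34]$ the $i$th *lane*. Define two continuous piecewise linear functions:

- $s(z)$ equals $(-1)^i$ on lane $i$, vanishes at the integers and outside $[0,N]$, and is linear in between.
- $p(z)$ vanishes off the lanes. On each lane it is the tent of height 1 with its peak at the midpoint.

With $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$, let
$$H(u,z)=\begin{cases}p(z)\operatorname{sat}(N+1-u)&\text{on even lanes},\\ p(z)\operatorname{sat}(u+1)&\text{on odd lanes},\\0&\text{elsewhere.}\end{cases}$$
Define fields $g_j$ on $\mathbb R^j$ by
$$g_1=1,\qquad g_j(\xi,z)=\big(s(z)\,g_{j-1}(\xi),\ 1-H(\xi_{j-1},z)\big),\quad \xi\in\mathbb R^{j-1}.\tag{4}$$
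Their components are bounded by 1, and their Lipschitz constants are bounded independently of $N$. The last coordinate waits in each lane while the others complete a sweep, alternately forward and backward.

**Lemma 2 (Odometer).**

(a) For either sign, no solution of $\dot\xi=\pm g_j(\xi)+d$ with $|d|\le\frac12$ is bounded on $[0,\infty)$.

(b) Let $\Gamma_j$ be the solution of $g_j$ with $\Gamma_j(0)=0$. There is $T_j\ge N^j$ such that
$$\Gamma_j([0,T_j])\subset[-2,N+2]^{j-1}\times[0,N],\qquad \Gamma_j(T_j)\in[N,N+2]^{j-1}\times\{N\}.$$
Outside $[0,T_j]$, its velocity is the last basis vector $e_j$.

### 5.2 A phase-locked vernier

We lock $k$ angles $\theta_0,\dots,\theta_{k-1}$ to a clock $\tau$, so that the phase errors
$$\psi_j=(Q+j)\theta_j-\tau$$
remain bounded under every small disturbance. Here $Q$ is a large integer, and angles are lifted to $\mathbb R$. The combination
$$\Theta=\sum_{j=0}^{k-1}(-1)^j\binom{k-1}{j}\theta_j$$
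then advances, relative to the clock, at the rate
$$c_Q=\sum_{j=0}^{k-1}\binom{k-1}{j}\frac{(-1)^j}{Q+j}=\frac{(k-1)!}{Q(Q+1)\cdots(Q+k-1)}.$$
This drift is of order $Q^{-k}$, yet disturbances nearly as large as $Q^{-1}$ cannot stop it.

Direct feedback through $\sin\psi_j$ would require degree at least $Q$. Instead, one shared unit computes $e^{iQ\theta_j}$ by repeated squaring, serving each $j$ in turn.

**Parameters.** Fix $k\ge2$ and $J=2k(4k+25)$. For a large integer $S$, put
$$Q=2^S,\qquad \mu=Q^{-1/J},\qquad N=kS,\qquad \omega=\mu^{J+10}.$$
Thus $\mu\to0$ and $N=O(\log(1/\mu))$ as $S\to\infty$. Besides the angles, the state contains a fast clock $w\in\mathbb C$, a selector $v\in\mathbb R^2$, and registers $a,b\in\mathbb C$.

**Schedule.** There are $2k+2$ operations. They take place at the *slots* $\tau=\pi l/(2N)$, with $l$ taken modulo $4N$. For an operation $o$ with a single slot, let $\tau_o$ be the phase of that slot.

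| Operation $o$ | Slots | Trigger $q_o$ |
|---|---|---|
| square ($\mathrm{sq}$) | $l\equiv1\pmod4$ | $w-i$ |
| copy ($\mathrm{cp}$) | $l\equiv2\pmod4$ | $w+1$ |
| load $j$ ($\mathrm{ld}_j$) | $l=4jS$ | $e^{i\tau}-e^{i\tau_o}$ |
| correct $j$ ($\mathrm{co}_j$) | $l=4(j+1)S-1$ | $e^{i\tau}-e^{i\tau_o}$ |

Exactly $S$ square–copy pairs lie between load $j$ and correct $j$.

**Dynamics.** Fix pairwise linearly independent unit vectors $u_o\in\mathbb R^2$, and set
$$G_o(v)=\prod_{o'\ne o}\left(\frac{\det(v,u_{o'})}{\det(u_o,u_{o'})}\right)^{2J},\qquad \Phi(a)=\frac{2a^2}{1+|a|^4},\qquad \kappa=\frac{\mu^3}{\mu^6+|e^{i\tau}-1|^2}.$$
The gate $G_o$ is nonnegative, equals 1 at $u_o$, and vanishes to order $2J$ on every other line $\mathbb Ru_{o'}$. The system is
$$\begin{aligned}
\dot\tau&=\mu^3,\\
\dot w&=\mu^3\big(iNw+\kappa\,(1-w)\big),\\
\dot v&=-v+\sum_o\frac{\mu^2}{\mu^2+|q_o|^2}\,u_o,\\
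\dot a&=G_{\mathrm{cp}}(v)(b-a)+\sum_jG_{\mathrm{ld}_j}(v)(e^{i\theta_j}-a),\\
\dot b&=G_{\mathrm{sq}}(v)(\Phi(a)-b),\\
\dot\theta_j&=\frac{\mu^3}{Q+j}-\frac{\mu^4}{Q}\,G_{\mathrm{co}_j}(v)\,\operatorname{Im}\big(a\,e^{ij\theta_j}e^{-i\tau_{\mathrm{ld}_j}}\big).
\end{aligned}\tag{5}$$

**Lemma 3 (Phase Locking).** Fix $R$ and let $S$ be sufficiently large. Consider a solution of (5), from any initial state, with an additive disturbance of norm at most $\omega$. As long as $|w|,|v|,|a|,|b|\le R$, we have $|\psi_j(t)-\psi_j(0)|\le7$ for all $j$. Hence
$$\big|\Theta(t)-\Theta(0)-c_Q(\tau(t)-\tau(0))\big|\le 7\cdot2^{k-1}/Q.\tag{6}$$

## 6 Conclusion

For Lipschitz systems with robustness margin $\eta$ in dimension $n\ge2$, the worst-case certifiable model error is of order $\eta^{n+1}$. In high dimension, almost all of this loss occurs already for polynomial systems of fixed degree. Larger networks and gradient penalties cannot remove it, because it holds for every $C^1$ Lyapunov function. Replacing the global bound $M$ by $|\nabla V(x)|$ in the verified inequality does remove it.

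## Appendix A: Proofs

### A.1 Proof of Theorem 1

For an absolutely continuous path $\gamma:[0,T]\to\mathcal D$, define its occupation time and its cost by
$$A(\gamma)=\operatorname{Leb}\{t:|\gamma(t)|\ge\tfrac34\varepsilon\},\qquad C(\gamma)=\int_0^T\big(|\dot\gamma-f(\gamma)|-\tfrac\eta2\big)_+\,dt.$$
Put $T_0=(81/\eta)^n$ and $\Lambda=40T_0/\eta$.

**(Occupation bound.)** We claim that $C(\gamma)\le\eta/40$ implies $A(\gamma)\le T_0$. This includes the last assertion of the theorem.

Suppose not. A greedy choice gives more than $T_0$ times, pairwise at least 1 apart, at which $|\gamma|\ge\frac34\varepsilon$. By volume, $\mathcal D$ contains at most $(1+80/\eta)^n\le T_0$ points at mutual distances greater than $\eta/40$. So two of these times, $t_1<t_2$, satisfy $|\gamma(t_1)-\gamma(t_2)|\le\eta/40$.

Write $\dot\gamma=f(\gamma)+d_1+d_2$ with $|d_1|\le\eta/2$ and $\int|d_2|\le\eta/40$. Divide $[t_1,t_2]$ into intervals $[a,b]$ of length between 1 and 2. On each, let $y$ solve $\dot y=f(y)+d_1$ with $y(a)=\gamma(a)$. Set $q=\gamma(b)$, except on the last interval, where $q=\gamma(t_1)$. Grönwall's inequality gives $|q-y(b)|\le(e^2+1)\eta/40$. The path
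$$x(t)=y(t)+\frac{t-a}{b-a}\,(q-y(b))$$
joins $\gamma(a)$ to $q$ and satisfies
$$|\dot x-f(x)|\le\eta/2+2|q-y(b)|\le\eta.$$
These pieces form a periodic $\eta$-solution through $\gamma(t_1)\notin B_{\varepsilon/2}$. This contradicts Definition 1 and proves the claim.

Cutting an arbitrary path into pieces of cost at most $\eta/40$ now gives
$$A(\gamma)\le T_0+\Lambda C(\gamma).$$

**(Value function.)** Define
$$W(x)=\sup\{A(\gamma)-\Lambda C(\gamma):\gamma(0)=x\}\in[0,T_0].$$
Prefixing a path with a rapidly traversed segment shows that $W$ is $\Lambda$-Lipschitz.

Prefixing a path with an $\eta/2$-solution costs nothing. Hence, at every interior point of differentiability with $|x|>\frac34\varepsilon$,
$$\nabla W(x)\cdot(f(x)+d)\le-1\quad\text{for all }|d|\le\eta/2.\tag{7}$$
Since $|f|\le1$ and nominal solutions tend to $0$, the same observation gives $W\ge W(0)+\varepsilon/4$ on $\Omega$.

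**(Smoothing.)** Let $\chi$ be a smooth probability density compactly supported in the open unit ball, and set
$$W_h(x)=\frac1{1-h}\int W((1-h)x+hy)\,\chi(y)\,dy.$$
This function is smooth, has gradient at most $\Lambda$, and tends uniformly to $W$ as $h\to0$. The averaged points lie within $2h$ of $x$. For small $h$, inequality (7) therefore gives
$$\nabla W_h\cdot(f+d)\le-1+2h\Lambda\le-\tfrac12\quad\text{on }\Omega,\ \text{ for all }|d|\le\eta/2.$$
Take $V=(W_h-W_h(0))/\Lambda$, and note that $1/(2\Lambda)\ge(\eta/81)^{n+1}$. ∎

### A.2 Proof of Lemma 2

Both parts are clear for $j=1$. We proceed by induction.

(a) Off the lanes, $\pm\dot z\ge\frac12$. Thus $z$ cannot return to a lane it has left, and a bounded solution eventually stays in one lane. There $s(z)$ is a constant sign. The other coordinates then form a bounded disturbed solution of $\pm g_{j-1}$, which is impossible.

(b) Put $T=T_{j-1}$. The solution has the form $(\Gamma_{j-1}(\sigma),z)$, where $\dot\sigma=s(z)$, $\sigma(0)=0$, and $z$ is nondecreasing. The last coordinate of $\Gamma_{j-1}(\sigma)$ equals $\sigma$ for $\sigma\le0$, lies in $[0,N]$ for $0\le\sigma\le T$, and equals $N+\sigma-T$ for $\sigma\ge T$.

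Suppose $z$ enters an even cell with $\sigma\in[-2,0]$. In that cell $0\le\dot\sigma\le1$, with $\dot\sigma=1$ on the lane. While $\sigma\le T$ we have $\dot z=1-p(z)$, so $z$ cannot reach the midpoint. Off the lane, or once $\sigma\ge T+1$, we have $\dot z=1$. Hence $z$ leaves the cell after a finite time of at least $T$, with $\sigma\in[T,T+2]$.

Symmetrically, an odd cell returns $\sigma$ to $[-2,0]$ and takes time at least $T$. There are $N$ cells, and the last is even. Finally, $g_j=e_j$ for $z\notin(0,N)$. ∎

### A.3 Proof of Theorem 2

Constants in this proof depend only on $n$, and $N$ is large and odd.

**(A linear spiral.)** Write $x=(x_1,\dots,x_{n-2},r\cos\pi\vartheta,r\sin\pi\vartheta)$. Let $Lx$ be the linear field given by
$$\dot x_j=-x_j/2\ \ (j\le n-2),\qquad \dot r=-r/2,\qquad \dot\vartheta=1.$$
Where defined, the functions
$$y_j=\log x_j+\vartheta/2+c_0\ \ (j\le n-2),\qquad y_{n-1}=\log r+\vartheta/2+c_0$$
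are constant along $L$. Replacing $\vartheta$ by $\vartheta+2$ adds 1 to each of them.

Choose $c_0$ so that the cube $(y,\vartheta)\in[0,1]^n$ lies in $B_{1/2}$, and put $r_0=e^{-c_0-2}$. On this cube $r>2r_0$.

**(Inserting the odometer.)** Let $h=1/(N+16)$, and introduce coordinates $(\xi,z)$ by $y_j=h(\xi_j+8)$ and $\vartheta=hz$. Write
$$I_l=[-l,N+l]^{n-1},\qquad K=\{(\xi,z)\in I_7\times[0,N]\}.$$
On $K$, every $y_j$ lies in $[h,1-h]$.

Choose 1-Lipschitz cutoffs with values in $[0,1]$: let $\chi_1$ equal 1 on $I_2$ and 0 outside $I_3$, and let $\chi_2$ equal 1 on $I_6$ and 0 outside $I_7$. Define $f$ on $K$ by
$$\dot\xi=\chi_2(\xi)\,s(z)\,g_{n-1}(\xi),\qquad \dot z=1-\chi_1(\xi)H(\xi_{n-1},z).$$
Outside $K$, define
$$f(x)=\big(h+\min\{\operatorname{dist}(x,K),r_0\}\big)Lx-\chi_3(r)\big(h-\operatorname{dist}(y_{n-1},\mathbb Z)\big)_+\,x,$$
where $\chi_3(r)=\operatorname{sat}(2r/r_0-1)$. The last term is single-valued and is understood as zero for $r\le r_0/2$.

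Both definitions equal $hLx$ on $\partial K$. In the fixed chart $(y,\vartheta)$, the field on $K$ is $h$ times a uniformly bounded, uniformly Lipschitz function of $(y,\vartheta)/h$. Hence the Lipschitz constant of $f$ on $\mathcal D$ is bounded independently of $N$. On $B_{r_0/2}$ the field is $(h+r_0)Lx$.

**(Robustness.)** Let $|d|\le ch$, where $c$ is a small constant. On $\partial\mathcal D$ and on $\{r\le r_0\}$, the undisturbed field satisfies
$$x\cdot f\le-r_0|x|^2/2,\qquad \dot r\le-r_0r/2.$$
So $\mathcal D$ and $\mathcal D\cap\{r\le r_0\}$ are forward invariant under the disturbance. In the latter set $|x|$ is eventually $O(h)$, and tends to zero if $d=0$.

It remains to exclude a solution with $r>r_0$ forever. Along such a solution, lift $\vartheta$, and with it $y_{n-1}$ and $z$, continuously. For small $c$, the disturbance contributes at most $h/4$ to $\dot y_{n-1}$ and at most $\frac12$ to $\dot z$. On $K$ it also contributes at most $\frac12$ to $\dot\xi$.

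When $\operatorname{dist}(y_{n-1},\mathbb Z)<h/2$, the solution is outside $K$ and $\dot y_{n-1}\le-h/4$. Thus $y_{n-1}$ cannot cross an integer upward. Since $r>r_0$, it follows that $z$ is bounded above.

We have $\dot z\ge\frac12$ except on the set $K'\subset K$ where $\xi\in I_3$ and $z$ is in a lane. So $z$ eventually stays in one lifted lane. From then on, each excursion outside $K'$ lasts at most one time unit. Each $\xi_j$ has speed at most $\frac32$ on $K$, so $\xi$ eventually stays in $I_5$. There $\chi_2=1$, and $\xi$ is a bounded disturbed solution of $\pm g_{n-1}$. This contradicts Lemma 2(a).

**(A near return.)** Start the nominal solution at $(\xi,z)=0$, where $y_j=8h$ and $\vartheta=0$. By Lemma 2(b), it follows $\Gamma_n$ for time at least $N^n$ and leaves $K$ with all $y_j\in[1-8h,1-6h]$.

It then follows an orbit of $L$ until $\vartheta=2$. In the original chart, this endpoint has $\vartheta=0$ and $y_j\in[-8h,-6h]$. It is therefore within $O(h)$ of the starting point. Throughout, $r>r_0$.

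Divide $f$ by a constant to satisfy Assumption 1. Take $\varepsilon_n\le r_0/4$, and let $N$ be the largest odd integer for which the resulting margin, a constant multiple of $h$, is at least $\eta$. Lemma 1 completes the proof. ∎

### A.4 Proof of Lemma 3

Implied constants depend only on $k$ and $R$. We have $\mu^3/2\le\dot\tau\le2\mu^3$, so a *cycle*, in which $\tau$ advances by $2\pi$, lasts $O(\mu^{-3})$. Since $Q\omega=\mu^{10}$,
$$\dot\psi_j=-\mu^4\,\frac{Q+j}{Q}\,G_{\mathrm{co}_j}(v)\operatorname{Im}\big(a\,e^{ij\theta_j}e^{-i\tau_{\mathrm{ld}_j}}\big)+O(\mu^{10}).\tag{8}$$
In every cycle, therefore, $\psi_j$ varies by $O(\mu)$ and $\theta_j$ by $O(1/Q)$.

**(The fast clock synchronizes.)** The error $\rho=|w-e^{iN\tau}|$ satisfies, almost everywhere,
$$\dot\rho\le-\mu^3\kappa\rho+\mu^3\kappa N|1-e^{i\tau}|+O(N\omega).$$
Moreover,
$$\int_0^{2\pi}\kappa\,d\tau=\frac{2\pi}{\sqrt{4+\mu^6}}\ge2,\qquad \int_0^{2\pi}\kappa\,|1-e^{i\tau}|\,d\tau=O(\mu^3\log(1/\mu)).$$
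Each cycle thus contracts $\rho$ by a factor of at least $e$ and adds $O(\mu^3\log^2(1/\mu))$. After $O(\log(1/\mu))$ cycles, $\rho\le\mu^2$ at all later times.

**(The gates follow the schedule.)** Let $\Pi(\tau)$ be the sum in the equation for $v$, with $w$ replaced by $e^{iN\tau}$. The function $q\mapsto\mu^2/(\mu^2+|q|^2)$ is $O(1/\mu)$-Lipschitz. So this replacement changes the sum by $O(\mu)$, and $\frac{d}{dt}\Pi(\tau)=O(N\mu^2)=O(\mu)$. After one more cycle,
$$v=\Pi(\tau)+O(\mu).$$
During this whole initial period, $\psi_j$ changes by $O(\mu\log(1/\mu))$. We now consider only later times.

The *window* of a slot is the time interval in which $\tau$ is within $\sqrt\mu$ of it. Windows are disjoint for large $S$. Outside the windows of $o$, the coefficient of $u_o$ in $\Pi$ is $O(\mu)$. At any time, then, at most one coefficient is larger than $O(\mu)$.

In particular, outside the windows of $o$, the selector is within $O(\mu)$ of a line $\mathbb Ru_{o'}$ with $o'\ne o$. When $\tau$ is within $\mu^2$ of a slot of $o$, we instead have $v=u_o+O(\mu)$, and this lasts at least $1/\mu$. Consequently,
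$$G_o=O(\mu^{2J})=O(\omega)\ \text{ outside the windows of }o,\qquad \int G_o\,dt\ge\frac1{2\mu}\ \text{ over each of them}.\tag{9}$$

**(The registers compute the phase.)** By (9), a register drifts by only $O(\omega\mu^{-3})=O(\mu^7/Q)$ between the windows that write to it.

In a writing window, the register $X$ satisfies $\dot X=G_o\,(U-X)+O(\omega)$, where $U$ is the source. If $U$ stays within $\Delta$ of a constant $U_0$, variation of constants shows that at the end of the window
$$|X-U_0|\le\Delta+O(e^{-1/(2\mu)})+O(\mu^7/Q)=\Delta+O(\mu^7/Q).\tag{10}$$

Let $t_*$ be a time at which $\tau$ passes the slot of load $j$, and put $\zeta=e^{i\theta_j(t_*)}$. During that window $\theta_j$ varies by $O(\sqrt\mu/Q)$. Let $\epsilon_l=|a-\zeta^{2^l}|$ be the error after the load and $l$ square–copy pairs. By (10), $\epsilon_0=O(\sqrt\mu/Q)$.

On the unit circle $\Phi(a)=a^2$. Its tangential derivative there has length 2 and its radial derivative vanishes, so its differential has norm 2. Applying (10) twice gives
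$$\epsilon_{l+1}\le2\epsilon_l+C\epsilon_l^2+\Delta_0,\qquad \Delta_0=C\mu^7/Q.$$
While $\epsilon_l\le\mu^{1/3}$, this implies
$$\epsilon_{l+1}+\Delta_0\le2(1+C\mu^{1/3})(\epsilon_l+\Delta_0).$$
For large $S$ we have $(1+C\mu^{1/3})^S\le2$. Induction then gives, for all $l\le S$,
$$\epsilon_l\le2^{l+1}(\epsilon_0+\Delta_0)=O(\sqrt\mu),$$
which is indeed below $\mu^{1/3}$. Throughout the following window of correct $j$, therefore,
$$a\,e^{ij\theta_j}e^{-i\tau_{\mathrm{ld}_j}}=e^{i\psi_j(t_*)}+O(\sqrt\mu).$$

**(The phase cannot slip.)** Suppose $\sin\psi_j(t_*)\ge\frac12$. By (8) and (9), the correction lowers $\psi_j$ by at least $\mu^3/8$. All other contributions during the cycle total $O(\mu^7)$. So $\psi_j$ is smaller at the next load of $j$. In the same way, it is larger if $\sin\psi_j(t_*)\le-\frac12$.

The values at successive loads differ by $O(\mu)$. They therefore cannot cross a point of $\frac\pi2+2\pi\mathbb Z$ upward, or a point of $-\frac\pi2+2\pi\mathbb Z$ downward. Including the initial period,
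$$|\psi_j(t)-\psi_j(0)|\le2\pi+o(1)\le7.$$
Substituting $\theta_j=(\tau+\psi_j)/(Q+j)$ in $\Theta$ gives (6). ∎

### A.5 Proof of Theorem 3

To spend only one coordinate per angle, we use iterated tori of revolution.

**Lemma 4 (Algebraic Tori).** For each $m\ge1$ there is a trigonometric polynomial embedding $\iota:\mathbb T^m\to\mathbb R^{m+1}$ with the following properties. Its image $\Sigma$ is the zero set of a polynomial $P$, and $\nabla P\ne0$ on $\Sigma$. The complex exponentials of the $m$ angles are restrictions to $\Sigma$ of rational functions whose denominators are positive on $\mathbb R^{m+1}$.

*Proof.* For $m=1$, take the unit circle. Given $\Sigma$, with coordinates $(r,y)\in\mathbb R\times\mathbb R^m$, translate it into $\{r>0\}$ and put
$$\Sigma'=\{(re^{i\theta},y):(r,y)\in\Sigma,\ \theta\in\mathbb R\}\subset\mathbb C\times\mathbb R^m.$$
This is the zero set of the polynomial $P'(z,y)=P(|z|,y)P(-|z|,y)$. The second factor never vanishes, so $\nabla P'\ne0$ on $\Sigma'$.

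Write $P(r,y)=P_0(r^2,y)+rP_1(r^2,y)$. On $\Sigma$ we have $-2rP_1=P(-r,y)\ne0$. Thus $|z|=-P_0(|z|^2,y)/P_1(|z|^2,y)$ on $\Sigma'$. It follows that $z/|z|$ and the earlier exponentials are quotients $p/q$ of polynomials, with $q$ real and nonzero on $\Sigma'$. Replace each by $pq/(q^2+P'^2)$. ∎

Now set $k=n-11$. Unless stated otherwise, constants depend only on $n$.

**(A polynomial vernier.)** Apply Lemma 4 to the $k+1$ angles $\tau,\theta_0,\dots,\theta_{k-1}$, and let $Z\in\mathbb R^{k+2}$ be the ambient variable. In (5), replace the exponentials of the angles by their rational extensions. The same substitution extends the tangent fields $\partial_l\iota$ to real rational fields $t_l(Z)$. Replace the angle equations by
$$\dot Z=\sum_l \varpi_l\,t_l(Z)-P(Z)\nabla P(Z),$$
where the $\varpi_l$ are the right-hand sides of those equations. This defines a rational field $\tilde X$ in the variable $Y=(Z,w,v,a,b)\in\mathbb R^{k+10}$.

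Since $|\Phi|\le1$, the compact set
$$K=\Sigma\times\{|w|,|a|,|b|\le1,\ |v|\le2k+2\}$$
is forward invariant, and on it $\tilde X$ is exactly (5). Put $R=4+3\max_K|Y|$.

Let $F$ be the product of the following factors:

- the $2k+2$ denominators $\mu^2+|q_o|^2$;
- the denominators of $\kappa$ and $\Phi$;
- a sufficiently high fixed power of the positive common denominator from Lemma 4.

Then $F$ and $X=F\tilde X$ are polynomial. Their degrees and coefficients are bounded independently of $S$, because $S$ enters only through bounded parameters such as $\mu$, $\mu^3N$, $1/(Q+j)$ and $e^{i\tau_o}$. On $|Y|\le R$,
$$c\,\mu^{4k+10}\le F\le C.\tag{11}$$

**(Solutions near the torus.)** Choose $p_0>0$ so small that, on $\{|P|\le p_0,\ |Z|\le R\}$, the extended exponentials are nonzero, $|\nabla P|$ is bounded below, and $|P|$ is comparable to the distance from $\Sigma$. On this set, define the angles, and hence $\Theta$, by taking arguments.

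Consider a solution of $\tilde X$ with disturbance $O(\mu^{J+15})$ that stays in $|Y|\le R$ forever and has $|P|<p_0$ at some time. Since $\varpi_l=O(\mu^3)$ and $\nabla P\cdot t_l=O(|P|)$,
$$\dot P=-|\nabla P|^2P+O(\mu^3|P|)+O(\mu^{J+15}).$$
So $|P|$ stays below $p_0$ and is eventually $O(\mu^{J+15})$.

The right-hand sides of (5) are $O(\mu^{-3})$-Lipschitz in the exponentials. Hence the angles and $w,v,a,b$ eventually satisfy (5) with disturbance $O(\mu^{J+12})\le\omega$. By Lemma 3, **estimate (6) holds along this solution from some time on.**

**(A stable system.)** Write $x=(y,h)\in\mathbb R^{k+10}\times\mathbb R=\mathbb R^n$, and put $Y=y/h$ when $h\ge2$. Let
$$K_-=\{(3Y,3):Y\in K,\ \cos\Theta\ge\tfrac12\}.$$
Let $K_+$ consist of the points of $B_R$ that satisfy at least one of:

- $|x|=R$;
- $h\le2$;
- $h\ge2$ and $|P(Z)|\ge p_0$;
- $h\ge2$, $|P(Z)|\le p_0$ and $\cos\Theta\le0$.

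These are disjoint compact sets, independent of $S$. By Weierstrass approximation there is a fixed polynomial $\rho$ with $\rho\le-1$ on $K_-$ and $\rho\ge1$ on $K_+$.

Fix an integer $m\ge2$ that bounds $\deg X$ for all $S$, and define
$$f(x)=-\rho(x)\,x+\sigma\,\big(h^mX(y/h),\,0\big).$$
The second term is a homogeneous polynomial of degree $m$ with bounded coefficients. Choose the constant $\sigma>0$ so that its norm is at most $|x|/2$ on $B_R$. Then
$$x\cdot f(x)\le-|x|^2/2\ \text{ on }K_+,\qquad Df(0)=-\rho(0)I.\tag{12}$$
In $B_R\cap\{h\ge2\}$, solutions of (1) satisfy
$$\dot h=-\rho h+O(|d|),\qquad \dot Y=\sigma h^{m-1}F(Y)\,\tilde X(Y)+O(|d|).\tag{13}$$

**(Robustness.)** Let $|d|\le\eta_S:=\mu^{J+4k+25}$. By (12) and (13), the sets $B_R$ and $B_R\cap\{h\le2\}$ are forward invariant. In the latter set $|x|$ is eventually at most $3\eta_S$, and tends to zero if $d=0$.

Suppose that a solution in $B_R$ has $h>2$ forever. While it is in $K_+$ we have $\dot h\le-1$, so it cannot remain in $K_+$ throughout a time interval of length $R$. In particular, $|P|<p_0$ at some time.

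Change time by the factor $\sigma h^{m-1}F$. By (11) and (13), $Y$ then solves $\tilde X$ with disturbance $O(\mu^{J+15})$. So (6) eventually holds, and $\tau\to\infty$. It follows that $\cos\Theta\le0$ throughout some interval on which $\tau$ advances by $1/c_Q$.

In the original time $\dot\tau=O(\mu^3)$, so this interval is longer than $R$ when $S$ is large. The solution is in $K_+$ throughout it, a contradiction.

**(A slow solution.)** Start a nominal solution with $h=3$, $Y\in K$ and $\Theta=0$. By (13), $Y$ follows (5) up to a change of time and stays in $K$. By (6), $\cos\Theta\ge\frac12$ until $\tau$ has advanced by $1/c_Q$.

During that time $h$ cannot fall below 3, because $\dot h\ge3$ on $K_-$. Thus $|x|\ge3$ for a time
$$T\ge\frac{1}{C\mu^3c_Q}\ge Q^k=\eta_S^{-Jk/(J+4k+25)}\ge\eta_S^{-(k-1/2)},$$
where the last step uses $J=2k(4k+25)$.

**(Normalization.)** Rescale $B_R$ to $\mathcal D$. Divide $f$ by a constant so that it is 1-Lipschitz and its coefficients lie in $[-1,1]$. The disturbance bound becomes $c\eta_S$, and $T$ does not decrease. Take $\varepsilon_n\le1/R$.

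Given a small $\eta$, choose the largest $S$ with $c\eta_S\ge\eta$. The ratio $\eta_S/\eta_{S+1}$ is constant, so $\eta_S=O(\eta)$. For sufficiently small $\eta$ we obtain
$$T\ge2\eta^{-(k-1)}=2\eta^{-(n-12)}.$$
Lemma 1 gives $\nu(f)\le2/T\le\eta^{n-12}$. ∎

### A.6 Proof of Corollary 1

We use two standard facts. By Kirszbraun's theorem, a Lipschitz map on a subset of Euclidean space extends with the same constant. By [19, Theorem 4.1], one-hidden-layer $\tanh$ networks approximate any smooth function together with its first derivatives, uniformly on compact sets.

(a) Extend the samples to a 2-Lipschitz map, mollify it, and approximate the result in $C^1$ by a network $\phi$. We can achieve $K_\phi=3$ and $\alpha\le\delta$, so that $|f-\phi|\le E\le6\delta$.

Let $V$ be given by Theorem 1. It passes (2) if $12\delta<(\eta/81)^{n+1}$. It passes (3) if $12\delta\le\eta/2$, because
$$\nabla V\cdot\phi+E|\nabla V|\le\nabla V\cdot f+12\delta|\nabla V|.$$
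The strict inequalities persist when $V$ is replaced by a sufficiently close network, with its output bias chosen so that $V(0)=0$. Finally, $\mathcal D$ has a $\delta$-net with $O(\delta^{-n})$ points.

(b), (c) Suppose that (2) holds. Since $f$ is in fact 1-Lipschitz,
$$|f-\phi|\le\delta+\alpha+K_\phi\delta=E-\delta.$$
Using $V/M$ in Definition 2 gives
$$\nu(f)\ge\beta/M-(E-\delta)>\delta.$$
By volume, a $\delta$-net of $\mathcal D$ has at least $\delta^{-n}>\nu(f)^{-n}$ points. Now apply Theorems 2 and 3. ∎

## Appendix B: Limitations and future work

1. The exponent is exact for Lipschitz systems. For bounded polynomial families of sufficiently large fixed degree, we locate it only between $n-12$ and $n+1$. The constant 12 and the degree have not been optimized, and Theorem 3 says nothing about low dimensions.

2. The sample lower bounds concern the uniform test (2). They do not apply to the pointwise test, or to a learner that knows and exploits a polynomial form of the dynamics.

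3. The examples are worst cases. It remains to identify useful structural conditions under which the certifiable margin is comparable to the robustness margin.
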